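# A Short Proof of Unlearning with Gradient Ascent on Two-Layer ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Melamed, Yehudai and Vardi (2025) showed that one gradient ascent step unlearns an example from a two-layer ReLU network trained on nearly orthogonal data: the new weights are close in direction to an approximate Karush–Kuhn–Tucker (KKT) point of margin maximization on the retained data. We give a short, self-contained proof of this theorem, with the same assumptions and step size and with better bounds. The proof compares the ascent step to a projected step that changes no pre-activation on the retained data. Three of the four KKT conditions then carry over unchanged, and one elementary inequality, applied twice, controls the fourth.

## 1 Introduction

Machine unlearning asks for a way to remove a training example from a model that is cheaper than training again (Cao and Yang, 2015). A basic method is to take gradient steps that increase the loss on that example (Golatkar et al., 2020).

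Melamed, Yehudai and Vardi (2025), henceforth MYV, analyzed this method through the implicit bias of training. Gradient flow on a homogeneous network that fits its data approaches, in direction, a KKT point of a margin-maximization problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). MYV therefore call unlearning successful if its output is nearly parallel to an approximate KKT point for the retained data. Their main result, Theorem 4.1 of their paper, states that a single ascent step is successful for two-layer ReLU networks on nearly orthogonal inputs.

The difficulty is that the step can switch neurons on or off at retained examples, and the gradients in the KKT conditions then jump. MYV add a correction that restores the *signs* of the pre-activations. The margins still move, so they bound this movement, relax the KKT conditions, and rescale. They also need upper and lower bounds on the multipliers, proved by cases on the signs of labels and neurons. In all, the proof uses seven lemmas.

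We restore the *values* of the pre-activations. One orthogonal projection does this, and most of the estimates become unnecessary. Our contributions are:

- We prove the main theorem of MYV with no analysis of activation patterns, no margin estimates, no rescaling and no lower bound on the multipliers. The entire proof is Appendix A, and its only lemma has a one-line proof.
- We obtain better bounds. Complementary slackness does not deteriorate at all, and the cosine error falls from $82\epsilon_d/m$ to $(\epsilon_d/m)^2$. Here $m$ is the sample size and $\epsilon_d$ measures the deviation from orthogonality.
- We show that the same argument handles a batch of examples, and we give a brief proof of the companion theorem for linear predictors.

### Related Work

**Unlearning and projections.** The setting, the success criterion and the step size are due to MYV, as is the plan of correcting the ascent step while keeping the retained multipliers. We know of no other proof of their theorem. Limitations of gradient ascent in other models are studied by Dolgova and Stich (2026) and Dolgova et al. (2026).

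It is well known that a weight update orthogonal to given inputs preserves a layer's response to them. This underlies algorithms for continual learning (Zeng et al., 2019; Saha et al., 2021) and for unlearning (Hoang et al., 2024). We borrow this idea for the analysis only. The algorithm remains plain gradient ascent.

**Implicit bias and margin maximization.** Bounding KKT multipliers on nearly orthogonal data by examining an extremal example appears in Vardi et al. (2022), Frei et al. (2023) and MYV. We apply this idea to whole gradient vectors instead of groups of neurons. It then reduces to the classical inequality for diagonally dominant matrices (see Varah, 1975), which we prove as Lemma A.1.

## 2 Settings

We use the definitions of MYV.

**Notations.** Let $[m]=\{1,\dots,m\}$. Norms are Euclidean, and $\operatorname{cossim}(x,z)=\langle x,z\rangle/(\|x\|\|z\|)$. For $a\in\mathbb R^n$ and $x\in\mathbb R^d$, let $a\otimes x=(a_1x,\dots,a_nx)\in\mathbb R^{nd}$, so that
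$$\langle a\otimes x,\,b\otimes z\rangle=\langle a,b\rangle\langle x,z\rangle .$$

### 2.1 Architectures and training

A two-layer ReLU network is
$$N(\theta,x)=\sum_{j=1}^n u_j\,\sigma(w_j^\top x),\qquad \sigma(t)=\max(t,0). \tag{1}$$
The weights $u_j\in\{\pm1/\sqrt n\}$ are fixed, and $\theta=(w_1,\dots,w_n)$ is trained. Gradients are computed with $\sigma'(0)=1$, as in MYV, although any value in $[0,1]$ would do. A linear predictor is $N(\theta,x)=\langle\theta,x\rangle$.

The training set is $S=\{(x_i,y_i)\}_{i=1}^m\subseteq\mathbb R^d\times\{\pm1\}$, and the loss $\ell$ is logistic or exponential. The margin-maximization problem is
$$\min_\theta \tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_iN(\theta,x_i)\ge1\ \text{ for all } i\in[m]. \tag{2}$$
Training enters our results only through the following condition.

**Definition 2.1.** Write $q_i=y_iN(\theta,x_i)$ and $g_i=y_i\nabla_\theta N(\theta,x_i)$. The vector $\theta$ is an *$(\epsilon,\delta)$-approximate KKT point* for $S$ if some multipliers $\lambda_1,\dots,\lambda_m$ satisfy:

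1. Dual feasibility: $\lambda_i\ge0$ for all $i$.
2. Stationarity: the residual $v=\theta-\sum_i\lambda_ig_i$ has $\|v\|\le\epsilon$.
3. Complementary slackness: $\lambda_i(q_i-1)\le\delta$ for all $i$.
4. Primal feasibility: $q_i\ge1$ for all $i$.

From now on, $q_i,g_i,\lambda_i$ and $v$ refer to the original model $\theta$.

### 2.2 An objective for unlearning

**Definition 2.2.** An algorithm $\mathcal A$ is *$(\epsilon,\delta,\tau)$-successful* for $\theta$ and $S$ if, for each $l\in[m]$, some $(\epsilon,\delta)$-approximate KKT point $\widetilde\theta$ for $S\setminus\{(x_l,y_l)\}$ satisfies
$$\operatorname{cossim}(\mathcal A(\theta,S,l),\widetilde\theta)\ge1-\tau .$$

### 2.3 Unlearning with gradient ascent

The algorithm $\mathcal A_{\rm GA}$ takes one ascent step on the loss of example $l$. With the step size of MYV, $\beta_l=-\lambda_l/\ell'(q_l)\ge0$, its output is
$$\hat\theta=\theta+\beta_l\nabla_\theta\,\ell\big(y_lN(\theta,x_l)\big)=\theta-\lambda_lg_l . \tag{3}$$

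### 2.4 Data

**Assumption 2.3.** The inputs satisfy $\|x_i\|^2\in[1-\psi,1+\psi]$ for all $i$, and $|\langle x_i,x_r\rangle|\le\phi$ for all $i\ne r$.

We take $m\ge2$, so that some data is retained. The trivial case $m=1$ is covered by Remark A.2.

## 3 Two-Layer ReLU Networks

**Theorem 3.1.** *Let $0\le\epsilon_1,\delta_1\le1$ and $0<\epsilon_d\le0.01$. Suppose that $S$ satisfies Assumption 2.3 with $\psi\le0.1$ and $\phi\le\frac{\epsilon_d}{4mn}$. Let the parameters $\theta$ of the network (1) be an $(\epsilon_1,\delta_1)$-approximate KKT point for $S$. Then $\mathcal A_{\rm GA}$ is $(\epsilon,\delta,\tau)$-successful for $\theta$ and $S$, with*
$$\epsilon=\epsilon_1+\frac{\epsilon_d}{\sqrt m},\qquad \delta=\delta_1,\qquad \tau=\Big(\frac{\epsilon_d}{m}\Big)^2 .$$

Under the same hypotheses, Theorem 4.1 of MYV asserts success with
$$\epsilon=\epsilon_1+\frac{9\epsilon_d\epsilon_1}{m-9\epsilon_d}+\frac{23\epsilon_d}{\sqrt m},\qquad 
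\delta=\delta_1+\frac{9\epsilon_d\delta_1}{m-9\epsilon_d}+\frac{22.6\epsilon_d}{m},\qquad 
\tau=\frac{82\epsilon_d}{m}.$$
Each of our three parameters is smaller, so Theorem 3.1 implies their theorem in full.

This also settles two points in the original argument. Appendix C.2 of MYV reaches a slackness bound of $\delta_1+184\epsilon_d/m$ before rescaling, which exceeds the stated $\delta$. In addition, the lower bound on the multipliers in their Lemma C.4 is vacuous for $\epsilon_1\ge0.47$. By Theorem 3.1, their statement holds as written on the whole parameter range.

### 3.1 Proof sketch

Each gradient factors as $g_i=a_i\otimes x_i$, where $1/n\le\|a_i\|^2\le1$. Let $p$ be the orthogonal projection of $x_l$ onto the span of the retained inputs. We compare
$$\hat\theta=\theta-\lambda_l\,a_l\otimes x_l\qquad\text{with}\qquad\widetilde\theta=\theta-\lambda_l\,a_l\otimes(x_l-p).$$
In passing from $\theta$ to $\widetilde\theta$, every neuron moves orthogonally to every retained input. All retained margins and gradients are therefore unchanged. Only the stationarity residual changes, and it changes by $\widetilde\theta-\hat\theta=\lambda_l\,a_l\otimes p$.

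So it is enough to bound $\lambda_l$ and $\|p\|$. In a combination of nearly orthogonal vectors, the largest coefficient is controlled by a single inner product. For the combination $\sum_i\lambda_ig_i$ this gives $\lambda_l=O(n)$, and for $p$ it gives $\|p\|=O(\sqrt m\,\phi)$. Finally, feasibility forces $\|\widetilde\theta\|=\Omega(\sqrt m)$, so the angle between $\hat\theta$ and $\widetilde\theta$ is small. Appendix A gives the full proof.

The table shows what replaces each part of the original proof.

| In MYV | Here |
|---|---|
| Estimates on the sign-based correction (Lemmas C.1, C.2) | Lemma A.1 applied to $p$ |
| Upper bound on the multipliers, by cases (Lemma C.3) | Lemma A.1 applied to $\theta-v$ |
| Lower bound on the multipliers, by cases (Lemma C.4), and the norm estimate built on it | One use of Cauchy–Schwarz |
| Preservation of activations (Lemma C.5) | $\langle x_l-p,x_i\rangle=0$ |
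| Change in the margins (Lemma C.6) | Not needed |
| Relaxed KKT points and rescaling (Definition B.1, Lemma B.3) | Not needed |

## 4 Unlearning batches of data points

To forget the examples indexed by a set $F\subset[m]$ of size $k$, MYV add up the individual steps, obtaining $\hat\theta=\theta-\sum_{l\in F}\lambda_lg_l$. Adding up our corrections gives the following strengthening of their Theorem C.1. The proof is in Appendix B.

**Theorem 4.1.** *In the setting of Theorem 3.1, let $1\le k<m$. There is an $(\epsilon_1+k\epsilon_d/\sqrt m,\ \delta_1)$-approximate KKT point $\widetilde\theta$ for the retained data such that $\operatorname{cossim}(\hat\theta,\widetilde\theta)\ge1-(k\epsilon_d/m)^2$.*

## 5 Linear Predictors

The next statement implies both parts of Theorem 3.1 of MYV. It is not used in the two-layer case.

**Theorem 5.1.** *Let $0\le\epsilon_1,\delta_1\le0.5$ and $0<\epsilon_d\le0.1$. Suppose that $S$ satisfies Assumption 2.3 with $\psi\le0.1$ and $\phi\le\frac{\epsilon_d}{4m}$. Let the linear predictor $\theta$ be an $(\epsilon_1,\delta_1)$-approximate KKT point for $S$. For each $l$, the output $\hat\theta$ in (3) satisfies the following.*

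1. *A positive multiple of $\hat\theta$ is an $(\epsilon,\delta)$-approximate KKT point for the retained data, with $\epsilon=\epsilon_1+\frac{\epsilon_1\epsilon_d}{m-\epsilon_d}$ and $\delta=\delta_1+\frac{4\epsilon_d}{m}$.*
2. *The solution $\theta^*$ of (2) for the retained data has $\operatorname{cossim}(\hat\theta,\theta^*)\ge1-3(\epsilon_1+\delta_1+\epsilon_d)$.*

Part 1 follows the rescaling argument of MYV. For part 2, convexity replaces their comparison of two sets of multipliers. See Appendix C.

## 6 Discussion and future work

The jumps of the ReLU derivative play no role once the comparison point has the same retained pre-activations as the trained network. Such a point exists for any dataset. Near-orthogonality is needed only to show that it lies close to the ascent step. Since we keep the step size of MYV, their separate generalization theorem concerns the same unlearned network as ours.

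It would be interesting to treat correlated inputs, for which $p$ need not be small. Deeper networks are another natural target. The projection can be applied at each layer, but one would then need to control the correlations between hidden representations.

## Appendix A. Proofs for Section 3

### A.1 A lemma on nearly orthogonal vectors

**Lemma A.1.** *Let $z=\sum_ic_iz_i$ be a combination of at most $m$ vectors, with $\|z_i\|^2\ge b$ for all $i$ and $|\langle z_i,z_{i'}\rangle|\le\phi$ for $i\ne i'$. If $r$ maximizes $|c_r|$, then*
$$(b-m\phi)\,|c_r|\le|\langle z,z_r\rangle| .$$

**Proof.** $|\langle z,z_r\rangle|\ge|c_r|\,\|z_r\|^2-\phi\sum_{i\ne r}|c_i|\ge(b-m\phi)|c_r|$. ∎

### A.2 Proof for Theorem 3.1

Fix $l$, and let $R=[m]\setminus\{l\}$. The hypotheses give $m\phi\le0.0025/n$.

Differentiating (1) and using $\sigma(t)=t\sigma'(t)$, we have
$$g_i=a_i\otimes x_i\quad\text{with}\quad a_i=\big(y_iu_j\sigma'(w_j^\top x_i)\big)_{j\in[n]},\qquad\text{and}\qquad\langle\theta,g_i\rangle=q_i .$$
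Since $q_i\ge1$, some neuron has $w_j^\top x_i>0$. Hence $1/n\le\|a_i\|^2\le1$, and
$$\frac{0.9}{n}\le\|g_i\|^2\le1.1,\qquad|\langle g_i,g_r\rangle|\le\phi\quad(i\ne r). \tag{4}$$

**(1) The multipliers are at most $3.5n$.** Let $\lambda_r$ be the largest multiplier. By (4) and $\|v\|\le1$, Lemma A.1 applied to $\theta-v=\sum_i\lambda_ig_i$ gives
$$\frac{0.89}{n}\,\lambda_r\le|\langle\theta-v,g_r\rangle|\le q_r+1.05 .$$
If $\lambda_r\le1$ there is nothing to prove. Otherwise complementary slackness gives $q_r\le1+\delta_1/\lambda_r\le2$, so $\lambda_r\le3.05\,n/0.89\le3.5n$.

**(2) The correction is small.** Let $p=\sum_{i\in R}c_ix_i$ be the orthogonal projection of $x_l$ onto $\operatorname{span}\{x_i:i\in R\}$. For $i\in R$ we have $|\langle p,x_i\rangle|=|\langle x_l,x_i\rangle|\le\phi$. Lemma A.1 applied to $p$ gives $\max_i|c_i|\le\phi/0.89$, and therefore
$$\|p\|^2=\langle p,x_l\rangle=\sum_{i\in R}c_i\langle x_i,x_l\rangle\le\frac{|R|\,\phi^2}{0.89}.$$
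Define $e=\lambda_l\,a_l\otimes p$. By step (1),
$$\|e\|^2\le(3.5n)^2\,\frac{|R|}{0.89}\Big(\frac{\epsilon_d}{4mn}\Big)^2\le0.9\,|R|\Big(\frac{\epsilon_d}{m}\Big)^2 . \tag{5}$$

**(3) The KKT conditions.** Define
$$\widetilde\theta=\hat\theta+e=\theta-\lambda_l\,a_l\otimes(x_l-p).$$
For $i\in R$ we have $\langle x_l-p,x_i\rangle=0$, so $\widetilde w_j^\top x_i=w_j^\top x_i$ for every neuron $j$. Thus example $i$ has the same $q_i$ and $g_i$ at $\widetilde\theta$ as at $\theta$. With the multipliers $(\lambda_i)_{i\in R}$, the point $\widetilde\theta$ inherits dual feasibility, primal feasibility, and complementary slackness with parameter $\delta_1$. For stationarity, equations (3) and (5) give
$$\Big\|\widetilde\theta-\sum_{i\in R}\lambda_ig_i\Big\|=\|v+e\|\le\epsilon_1+\frac{\epsilon_d}{\sqrt m}.$$

**(4) Cosine similarity.** For $i\in R$ we have $\langle\widetilde\theta,g_i\rangle=q_i\ge1$. Summing, and using Cauchy–Schwarz and the bounds (4),
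$$|R|\le\|\widetilde\theta\|\,\Big\|\sum_{i\in R}g_i\Big\|\le\|\widetilde\theta\|\sqrt{|R|\,(1.1+m\phi)} . \tag{6}$$
So $\|\widetilde\theta\|^2\ge0.9|R|$, and (5) yields $\|e\|\le\rho\|\widetilde\theta\|$ with $\rho=\epsilon_d/m<1$. In particular, $\widetilde\theta$ and $\hat\theta=\widetilde\theta-e$ are nonzero. By the AM–GM inequality,
$$2\langle\hat\theta,\widetilde\theta\rangle=\|\hat\theta\|^2+\|\widetilde\theta\|^2-\|e\|^2\ge\|\hat\theta\|^2+(1-\rho^2)\|\widetilde\theta\|^2\ge2\sqrt{1-\rho^2}\,\|\hat\theta\|\,\|\widetilde\theta\| .$$
Hence $\operatorname{cossim}(\hat\theta,\widetilde\theta)\ge\sqrt{1-\rho^2}\ge1-\rho^2$. ∎

**Remark A.2.** Suppose $m=1$ and, as in MYV, $\epsilon_1>0$. Every vector of norm at most $\epsilon_1$ is an $(\epsilon_1,0)$-approximate KKT point for the empty dataset, so we may take $\widetilde\theta=\hat\theta=v$. If $v=0$ the cosine is undefined, but a slightly shorter step gives a nonzero output of norm at most $\epsilon_1$, which serves as its own $\widetilde\theta$.

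## Appendix B. Proof for Theorem 4.1

Let $R=[m]\setminus F$. Step (1) of Appendix A.2 does not involve $R$, and step (2) uses only that $l\notin R$. For each $l\in F$, we thus obtain a projection $p_l$ onto $\operatorname{span}\{x_i:i\in R\}$ and a vector $e_l=\lambda_l\,a_l\otimes p_l$ satisfying (5). Put $e=\sum_{l\in F}e_l$. Then
$$\widetilde\theta:=\hat\theta+e=\theta-\sum_{l\in F}\lambda_l\,a_l\otimes(x_l-p_l),\qquad\|e\|\le\sqrt{0.9|R|}\;\frac{k\epsilon_d}{m}.$$
Each $x_l-p_l$ is orthogonal to all retained inputs. So step (3) applies, with $\|v+e\|\le\epsilon_1+k\epsilon_d/\sqrt m$. Step (4) applies with $\rho=k\epsilon_d/m<1$. ∎

## Appendix C. Proof for Theorem 5.1

Let $R=[m]\setminus\{l\}$. Here $g_i=y_ix_i$ and $m\phi\le0.025$.

**Proof of 1.** For the largest multiplier $\lambda_r$, Lemma A.1 applied to $\theta-v$ gives $0.875\lambda_r\le q_r+0.525$. Either $\lambda_r\le1$ or $q_r\le1.5$, so all multipliers are at most $2.4$. The ascent step therefore changes each retained margin by at most
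$$2.4\phi\le\gamma:=0.6\epsilon_d/m\le0.03 .$$

Let $s=1/(1-\gamma)$, and take $\widetilde\theta=s\hat\theta$ with multipliers $(s\lambda_i)_{i\in R}$. Both feasibility conditions hold. The residual is $sv$, and $\|sv\|\le\epsilon_1m/(m-\epsilon_d)=\epsilon$. Using $s^2-1\le2\gamma s^2$ and $\delta_1\le0.5$, for $i\in R$ we get
$$s\lambda_i\big(\langle\widetilde\theta,g_i\rangle-1\big)=s^2\lambda_i\big(\langle\hat\theta,g_i\rangle-1+\gamma\big)\le s^2(\delta_1+4.8\gamma)\le\delta_1+5.8s^2\gamma\le\delta_1+\frac{4\epsilon_d}{m}.$$

**Proof of 2.** The vector $\theta^*$ is the minimum-norm point of a closed convex set that contains $\widetilde\theta$ and excludes $0$. Thus $\langle\widetilde\theta,\theta^*\rangle\ge\|\theta^*\|^2>0$, which implies $\|\theta^*\|\le\|\widetilde\theta\|$ and $\|\widetilde\theta-\theta^*\|\le\|\widetilde\theta\|$. Since $\langle\theta^*,g_i\rangle\ge1$ for $i\in R$, part 1 gives
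$$\langle\widetilde\theta,\widetilde\theta-\theta^*\rangle=\sum_{i\in R}s\lambda_i\langle g_i,\widetilde\theta-\theta^*\rangle+\langle sv,\widetilde\theta-\theta^*\rangle\le|R|\,\delta+\epsilon\|\widetilde\theta\| .$$
As in (6), feasibility gives $\|\widetilde\theta\|^2\ge|R|/1.125$. Finally, $\epsilon\le1.1\epsilon_1$ and $\delta\le\delta_1+2\epsilon_d$, so
$$1-\operatorname{cossim}(\hat\theta,\theta^*)\le1-\frac{\langle\widetilde\theta,\theta^*\rangle}{\|\widetilde\theta\|^2}\le1.125\,(\delta+\epsilon)\le3(\epsilon_1+\delta_1+\epsilon_d).\qquad∎$$
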